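\documentclass[letterpaper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathptmx}
\usepackage[T1]{fontenc}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\title{Singular Virtual Holonomic Constraints:\\
  A Short Proof of Surov's Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  This note concerns virtual holonomic constraints (VHCs) for mechanical
  systems with $n$ degrees of freedom and $n-1$ independent inputs. Suppose
  that at some instant a trajectory has nonzero momentum lying in the span of
  the control forces, while the gravity term lies outside that span. Surov
  proved that the reduced dynamics then have a non-removable singularity, and
  that the trajectory satisfies no controlled invariant VHC of order $n-1$.
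  We give a shorter proof of the full theorem. The idea is to release the
  system from rest at the configuration in question. To stay on the
  constraint curve it would have to accelerate along the tangent, and the
  equation of motion forbids this. The proof needs neither the decoupling
  matrix nor the Hessian of the constraint.
\end{abstract}

\section{Introduction}

We study mechanical systems of the form
\begin{equation}
\label{eq:sys}
  M(q)\ddot q+C(q,\dot q)\dot q+G(q)=B(q)u,
  \qquad q\in\mathbb{R}^{n},\quad u\in\mathbb{R}^{n-1},
\end{equation}
with continuously differentiable coefficients. Here $M(q)$ is positive
definite, $C(q,\dot q)$ depends linearly on $\dot q$, and the $n-1$ columns of
$B(q)$ are linearly independent. A \emph{trajectory} is a $C^{2}$ function
$q_{*}(t)$ that solves~\eqref{eq:sys} for some continuous input.

One way to plan a trajectory is to prescribe the curve on which it lies and
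then find the timing from a scalar equation, the \emph{reduced
dynamics}~\cite{Shiriaev-2005}. The curve is called a \emph{virtual holonomic
constraint} (VHC). Maggiore and Consolini~\cite{Maggiore-2013} reserve this
name for curves on which feedback can hold the system from every tangent
initial velocity. We use their definition in the form considered
in~\cite{Surov-2025}.

\begin{defn}
\label{def:VHC}
  Let $h:\mathbb{R}^{n}\to\mathbb{R}^{n-1}$ be smooth, with Jacobian $dh$ of
  rank $n-1$ on $h^{-1}(0)$. The relation $h(q)=0$ is a VHC of order $n-1$ if
  \[
    \Gamma=\{(q,\dot q): h(q)=0,\ dh(q)\dot q=0\}
  \]
  is \emph{controlled invariant}: for some smooth feedback $u(q,\dot q)$,
  every closed-loop solution starting in $\Gamma$ stays there in forward time.
\end{defn}

A standard sufficient condition for controlled invariance is
\emph{regularity}, which means that the decoupling matrix $dh\,M^{-1}B$ is
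invertible on $h^{-1}(0)$; see~\cite{Maggiore-2013,Consolini-2018}.
Trajectories can also be planned through points where regularity
fails~\cite{Surov-2018}. Surov~\cite[Theorem~2]{Surov-2025} gave conditions at
a single instant under which a trajectory is incompatible with every VHC in
the sense of Definition~\ref{def:VHC}, regular or not: the momentum
$M\dot q_{*}$ is nonzero and lies in the column space of $B$, whereas $G$ does
not lie in that space. His proof, the only earlier one that we know of,
examines the solvability of a linear system for $u$ by means of a left null
vector of the decoupling matrix.

The aim of this note is to prove the same theorem without that linear system.
In its place we use a kinematic fact: a point that starts from rest and stays
on a curve has its initial acceleration tangent to the curve.

Section~\ref{sec:motivation} shows the mechanism on an aircraft model.
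Section~\ref{sec:main} states and proves the theorem, independently of the
example and of the cited literature. Section~\ref{sec:example} applies it to
the aircraft. Section~\ref{sec:discussion} compares the proof with earlier
arguments, and Section~\ref{sec:conclusion} concludes.

\subsection*{Notation}
\begin{itemize}
  \item $\mathrm{Im}[A]$ and $\ker[A]$ are the column space and the null space
    of a matrix $A$.
  \item $B_{\perp}(q)$ is a nonzero row vector with $B_{\perp}(q)B(q)=0$. Since
    $B$ has rank $n-1$, it is unique up to a nonzero factor, and
    $\ker[B_{\perp}]=\mathrm{Im}[B]$. Theorem~\ref{thm:main} does not depend
    on this factor, so we take $B_{\perp}$ continuous. One such choice is
    $B_{\perp}(q)w=\det[B(q),w]$ for $w\in\mathbb{R}^{n}$.
\end{itemize}

\section{Motivating Example: A PVTOL Aircraft Released from Rest}
\label{sec:motivation}

With the coupling factor set to zero, the planar vertical take-off and landing
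(PVTOL) aircraft~\cite{Hauser-1992} obeys
\begin{equation}
\label{eq:pvtol}
  \ddot x=-u_{1}\sin\psi,\qquad \ddot z=u_{1}\cos\psi-1,\qquad
  \ddot\psi=u_{2},
\end{equation}
where $q=(x,z,\psi)^{\top}$. The tic-toc maneuver studied in~\cite{Surov-2025}
is the trajectory
\begin{equation}
\label{eq:tictoc}
  q_{*}(t)=\Bigl(\sin t,\ -\tfrac12\sin^{2}t,\
  \tfrac{\pi}{2}-\arctan(2\sin t)\Bigr)^{\top},
\end{equation}
produced by $u_{1}=\sin t\,\sqrt{1+4\sin^{2}t}$ and $u_{2}=\ddot\psi_{*}$. At
$t=0$ it crosses $q_{s}=(0,0,\pi/2)^{\top}$ with velocity $(1,0,-2)^{\top}$.

\begin{prop}
  For every continuous input, the solution of~\eqref{eq:pvtol} that starts
  from rest at $q_{s}$ immediately leaves the curve traced
  by~\eqref{eq:tictoc}.
\end{prop}

\begin{proof}
  The function $y=z+x^{2}/2$ vanishes on that curve. Along the solution,
  $y(0)=\dot y(0)=0$ and $\ddot y(0)=\ddot z(0)=-1$. Hence $y(t)<0$ for small
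  $t>0$.
\end{proof}

At $q_{s}$ neither the thrust nor the tangent to the curve has a vertical
component, so an aircraft at rest falls off the curve. The same happens in
general.

\section{Singular Reduced Dynamics}
\label{sec:main}

Let $q_{*}(t)=\phi(\theta_{*}(t))$ be a smooth parametrization of a
trajectory; class $C^{2}$ is enough. Substituting $q=\phi(\theta)$
in~\eqref{eq:sys} and multiplying by $B_{\perp}$ gives the reduced dynamics
\begin{equation}
\label{eq:reduced}
  \alpha(\theta)\ddot\theta+\beta(\theta)\dot\theta^{2}+\gamma(\theta)=0.
\end{equation}
Their coefficients are the continuous functions
\[
  \alpha=B_{\perp}M\phi',\qquad
  \beta=B_{\perp}\bigl(M\phi''+C(\phi,\phi')\phi'\bigr),\qquad
  \gamma=B_{\perp}G,
\]
with $B_{\perp}$, $M$ and $G$ evaluated at $\phi(\theta)$.

We call a zero $\theta_{s}$ of $\alpha$ a \emph{non-removable singularity}
if~\eqref{eq:reduced} cannot hold with bounded $\ddot\theta$ along any
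sequence $(\theta,\dot\theta)\to(\theta_{s},0)$. In that case no cancellation
turns~\eqref{eq:reduced} into an equation $\ddot\theta=F(\theta,\dot\theta)$
with $F$ locally bounded across $\theta=\theta_{s}$. In particular $F$ cannot
be Lipschitz there, which is the meaning of the term in~\cite{Surov-2025}.

\begin{thm}[{Surov~\cite[Theorem~2]{Surov-2025}}]
\label{thm:main}
  Let $q_{*}(t)$ be a trajectory of~\eqref{eq:sys}. Assume that for some
  $t_{s}$ the position $q_{s}=q_{*}(t_{s})$ and the velocity
  $v=\dot q_{*}(t_{s})$ satisfy
  \begin{equation}
  \label{eq:hyp}
    v\ne0\qquad\text{and}\qquad B_{\perp}(q_{s})M(q_{s})v=0.
  \end{equation}
  Then
  \begin{itemize}
    \item[(a)] every smooth parametrization $q_{*}(t)=\phi(\theta_{*}(t))$ has
      $\alpha(\theta_{s})=0$ at $\theta_{s}=\theta_{*}(t_{s})$.
  \end{itemize}
  If in addition $G(q_{s})\notin\mathrm{Im}[B(q_{s})]$, then
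  \begin{itemize}
    \item[(b)] for every such parametrization, $\theta_{s}$ is a non-removable
      singularity of~\eqref{eq:reduced};
    \item[(c)] no function $h$ with $h(q_{*}(t))\equiv0$ satisfies
      Definition~\ref{def:VHC}.
  \end{itemize}
\end{thm}

\begin{proof}
  Write $M$, $G$, $B$, $B_{\perp}$ for their values at $q_{s}$. The additional
  hypothesis says that $B_{\perp}G\ne0$.

  (a) Since $v=\phi'(\theta_{s})\dot\theta_{*}(t_{s})$,
  condition~\eqref{eq:hyp} gives $\dot\theta_{*}(t_{s})\ne0$ and
  $\alpha(\theta_{s})\dot\theta_{*}(t_{s})=0$.

  (b) If $(\theta,\dot\theta)\to(\theta_{s},0)$ with $\ddot\theta$ bounded,
  then by~(a) the left side of~\eqref{eq:reduced} tends to
  $\gamma(\theta_{s})=B_{\perp}G\ne0$.

  (c) Suppose that such an $h$ exists. Differentiating $h(q_{*}(t))\equiv0$
  shows that $v$ spans the line $\ker[dh(q_{s})]$. Since
  $(q_{s},0)\in\Gamma$, the closed-loop solution with $q(0)=q_{s}$ and
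  $\dot q(0)=0$ satisfies $dh(q(t))\,\dot q(t)/t=0$ for small $t>0$. Letting
  $t\to0$ gives $dh(q_{s})\ddot q(0)=0$, so $\ddot q(0)=\lambda v$ for some
  $\lambda\in\mathbb{R}$. At $t=0$, equation~\eqref{eq:sys} therefore reads
  \begin{equation}
  \label{eq:rest}
    \lambda Mv+G=Bu.
  \end{equation}
  Multiplying by $B_{\perp}$ and using~\eqref{eq:hyp} gives $B_{\perp}G=0$, a
  contradiction.
\end{proof}

\begin{rem}
  The argument for~(b) also applies at $(\theta_{s},\omega)$ whenever
  $\beta(\theta_{s})\omega^{2}+\gamma(\theta_{s})\ne0$. As
  $\gamma(\theta_{s})\ne0$, this excludes at most two values of $\omega$. Thus
  there is no bounded right-hand side $F$ in a neighborhood of any point of
  the line $\theta=\theta_{s}$, including the point that $\theta_{*}$ crosses.
\end{rem}

\begin{rem}
  The proof of~(c) uses only that $h$ is $C^{1}$, that $dh(q_{s})$ has rank
  $n-1$, that $h$ vanishes along $q_{*}$, and that some continuous input keeps
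  the solution from $(q_{s},0)$ in $\Gamma$ for a short time. Hence open-loop
  controls cannot restore invariance. Part~(c) also holds for any number of
  inputs, still with $n-1$ constraints, if~\eqref{eq:hyp} is read as
  $0\ne Mv\in\mathrm{Im}[B]$. Indeed, \eqref{eq:rest} then gives
  $G\in\mathrm{Im}[B]$ directly.
\end{rem}

\section{Example: Singular Crossings of the PVTOL Aircraft}
\label{sec:example}

For~\eqref{eq:pvtol} we have $M=I$ and $G=(0,1,0)^{\top}$, and we may take
$B_{\perp}=(\cos\psi,\sin\psi,0)$. All three conclusions of
Theorem~\ref{thm:main} therefore hold for any trajectory along which, at some
instant,
\[
  \dot q\ne0,\qquad \dot x\cos\psi+\dot z\sin\psi=0,\qquad \sin\psi\ne0.
\]
In words, the aircraft is not at rest, its center of mass has no velocity
across the thrust axis, and that axis is not vertical. The
maneuver~\eqref{eq:tictoc} meets these conditions at $t=0$, which
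recovers~\cite[Proposition~1]{Surov-2025}.

\section{Discussion on Earlier Arguments}
\label{sec:discussion}

Theorem~\ref{thm:main} and the tic-toc example are due to Surov. Our proof
of~(a) is his chain-rule computation. Part~(b) rests, as
in~\cite{Surov-2025}, on $\alpha(\theta_{s})=0\ne\gamma(\theta_{s})$. The
simplification is in~(c), which is the central claim of that paper and takes up
most of the original proof. That proof has five steps:
\begin{enumerate}
  \item differentiate $h$ twice along~\eqref{eq:sys} to get a linear system
    for $u$ that involves $M^{-1}$, the Coriolis term and the Hessian of $h$;
  \item show that its matrix $dh\,M^{-1}B$ is singular at $q_{s}$;
  \item choose a left null vector $N$ of this matrix and use it to eliminate
    $u$;
  \item separate the resulting identity into a part that is constant in
    $\dot q$ and a part that is quadratic in $\dot q$;
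  \item show that the row vector $N\,dh\,M^{-1}$ is nonzero and has kernel
    $\mathrm{Im}[B]$, so that the constant part forces $G\in\mathrm{Im}[B]$.
\end{enumerate}
Both proofs detect the same obstruction, and zero velocity already serves as a
test value at the end of the proof of~\cite[Proposition~1]{Surov-2025}, after
$N$ has been constructed. We make two changes. First, we start from rest before
computing anything, so the Hessian and Coriolis terms never arise and there is
nothing to separate. Second, we solve the constraint for the acceleration
instead of the input. This leaves the single scalar unknown $\lambda$, and the
row vector $B_{\perp}$ from the hypothesis eliminates $\lambda$ and $u$
together. Steps 2, 3 and 5, which in effect reconstruct $B_{\perp}$ from $h$,
are no longer needed.

Comparing the tangent space of a constraint with the control directions is
standard in the theory of regular VHCs, where their transversality
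characterizes regularity~\cite[Proposition~3.3]{Consolini-2018}. That criterion
does not give~(c), because Definition~\ref{def:VHC} does not require
regularity. Zeros of the coefficient of the path acceleration are also familiar
in time-optimal path parametrization, under the name of zero-inertia
points~\cite{Pham-2014}.

\section{Concluding Remarks}
\label{sec:conclusion}

Definition~\ref{def:VHC} requires that the system can be held on the constraint
curve from every tangent initial velocity, including zero. Under the hypotheses
of Theorem~\ref{thm:main}(b) and~(c), the system crosses $q_{s}$ along the
curve but cannot follow the curve from rest at $q_{s}$. This one state accounts
both for the non-removable singularity of the reduced dynamics and for the
failure of controlled invariance.

\end{document}
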